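\documentclass[a4paper,DIV=11]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ka}{k_{\mathrm{a}}}
\newcommand{\ks}{k_{\mathrm{s}}}
\newcommand{\kq}{k_{\mathrm{q}}}
\newcommand{\exampleSymbol}{\hfill$\triangle$}
\DeclareMathOperator{\mspan}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
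\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\begin{document}

\title{Universality of nonlinearly symmetrized Gaussian kernels and quotients of Slater determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the density theorem for symmetric and antisymmetric Gaussian kernels to kernels that are not obtained by averaging. The main requirement is that the kernel decouples when groups of particles are moved apart. For such kernels and any finite symmetry group, we reduce density in $C^r$ to finitely many rank conditions. As a consequence, we settle a question of Klus, Gel{\ss}, N\"uske, and No\'e: for any number of particles on the line and all bandwidths $\sigma_1<\sigma_2$, the quotient of two Gaussian Slater determinants spans a dense space of symmetric functions. Density always holds in $C^3$, can fail in $C^4$, and holds in every $C^r$ if $\sigma_2/\sigma_1$ is transcendental. The quotient is positive definite, however, only if there are two particles and $\sigma_2^2/\sigma_1^2$ is an integer. Further applications include product kernels and the Sinkhorn and Bethe approximations of the permanent.
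\end{abstract}

\section{Introduction}

Wave functions of identical particles, potential energy surfaces, and labels of point clouds are either unchanged or change their sign when the inputs are permuted. A kernel method inherits this behavior if its kernel is averaged over the permutations, with or without signs. Klus, Gel{\ss}, N\"uske, and No\'e \cite[Propositions 3.8 and 4.5]{KGNN21} proved that averaging a universal, permutation-invariant kernel yields a function space that is dense in the continuous symmetric or antisymmetric functions. For the Gaussian kernel, the signed average is a determinant, whereas the unsigned average is a permanent and hence expensive to evaluate. They therefore proposed to replace it by a quotient of two determinants and left open whether this quotient is universal \cite[Section 4.4]{KGNN21}. Other nonlinear substitutes for the average are the Bethe permanent \cite{HJ09} and the maximum over the group \cite{CIMP22,BGAT25}. The proof of the density theorem does not apply to any of these. It relies on the fact that averaging is a bounded linear projection.

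Much is now known about averaged kernels, including their sample complexity \cite{TJ23} and, for polynomial kernels, their rank \cite{DDKT25}. Universality of positive definite kernels on symmetric spaces is studied in \cite{SDSM26}, and the approximation of derivatives by positive definite kernels in \cite{SGS18}. Universal kernels on point clouds that avoid the permanent can be built from embeddings of measures into a Hilbert space \cite{CS10,MPC22}. There are also approximation results for symmetric polynomials \cite{BDOT21} and for ansatz functions that combine determinants with flexible symmetric factors \cite{Han19,Fu26,CR26}. These results do not cover the quotient kernel, which, as we will see, is indefinite in almost all cases. To our knowledge, the question raised in \cite{KGNN21} has not been answered.

We prove a density theorem that requires neither linearity of the symmetrization nor positive definiteness. Our results are the following:
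\begin{itemize}[leftmargin=1em, itemsep=0ex, topsep=0.5ex]
\item We introduce cluster kernels, which include the averaged Gaussian kernels of every finite orthogonal group, and characterize density in $C^r$ by a finite-dimensional condition (Theorem~\ref{thm:main}). For $r=0$, it only asks that certain values be nonzero.
\item We show that all quotient kernels proposed in \cite{KGNN21} span dense spaces, even in $C^3$, and that the order three cannot be increased (Theorem~\ref{thm:quotient}).
\item We determine exactly which quotient kernels are positive definite (Theorem~\ref{thm:pd}).
\item We decide which product kernels are universal and prove universality of the Sinkhorn and Bethe kernels for particles in any dimension.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and collects the analytical tools. The general theorem is proved in Section~\ref{sec:cluster} and applied to quotient kernels in Section~\ref{sec:quotient}. Section~\ref{sec:applications} contains further consequences and Section~\ref{sec:conclusion} some open questions.

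\section{Kernels and universality}
\label{sec:prelim}

We first formulate universality in a way that also makes sense for indefinite kernels and then recall some facts about distributions.

\subsection{Symmetric and antisymmetric functions}

Let $V$ be a finite-dimensional Euclidean space, $G$ a finite group of orthogonal maps of $V$, and $\chi\colon G\to\{\pm1\}$ a homomorphism. The main example is the group $S_d$ permuting $d$ particles, with $\chi=1$ or $\chi=\sgn$. For $r\in\mathbb{N}_0$, we equip $C^r(V)$ with the seminorms
\[
    \norm{f}_{r,B}=\max_{\abs{\alpha}\le r}\,\max_{x\in B}\,\abs{\mathcal{D}^\alpha f(x)}, \qquad B\subset V \text{ compact}.
\]
Given a subgroup $H\subset G$, a function $f$ is \emph{$H$-equivariant} if $f\circ h=\chi(h)f$ for all $h\in H$. These functions form a closed subspace $C^r_H\subset C^r(V)$, which is the range of the projection
\[
    \mathcal{P}_H f=\frac{1}{\abs{H}}\sum_{h\in H}\chi(h)\,f\circ h.
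\]
We use the word \emph{kernel} for any function $k\colon V\times V\to\R$ and say \emph{positive definite} if all its Gram matrices are symmetric and positive semidefinite. The function $k(\cdot,y)$ is the \emph{section} with \emph{center} $y$.

\begin{definition}[Universality]
A kernel $k$ with sections in $C^r_G$ is \emph{$C^r$-universal} if $\mspan\{k(\cdot,y)\mid y\in V\}$ is dense in $C^r_G$. For $r=0$, we simply call it \emph{universal}.
\end{definition}

Let $\X\subset V$ be compact and $G$-invariant. Every continuous equivariant function on $\X$ extends to an element of $C^0_G$, by Tietze's theorem followed by $\mathcal{P}_G$. Linear combinations of sections of a universal kernel thus approximate it uniformly on $\X$. For analytic kernels, Lemma~\ref{lem:centers} below allows us to take the centers in $\X$ whenever $\X$ has an interior point.

\begin{example}
For $G=S_d$ and $V=\R^d$, the Gaussian kernels of \cite{KGNN21} are
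\begin{align*}
    \ks^\sigma(x,y)&=\frac{1}{d!}\sum_{g\in S_d}e^{-\frac{\norm{gx-y}^2}{2\sigma^2}}, \\
    \ka^\sigma(x,y)&=\frac{1}{d!}\sum_{g\in S_d}\sgn(g)\,e^{-\frac{\norm{gx-y}^2}{2\sigma^2}}
    =\frac{1}{d!}\det\Big[e^{-\frac{(x_i-y_j)^2}{2\sigma^2}}\Big]_{i,j=1}^d.
\end{align*}
They are universal for $\chi=1$ and $\chi=\sgn$, respectively. \exampleSymbol
\end{example}

\subsection{Distributions with compact support}

The continuous linear functionals on $C^r(V)$ are the compactly supported distributions of order at most $r$. Such a functional $T$ has the following properties, see \cite[Sections 2.3 and 7.3]{Hormander}.
\begin{enumerate}[label=(D\arabic*), itemsep=0ex, topsep=1ex, leftmargin=3em]
\item For every compact neighborhood $B$ of $\supp T$, there is a $C$ with $\abs{T(f)}\le C\norm{f}_{r,B}$.
\item If $\supp T\subset\{0\}$, then $T(f)$ depends only on the Taylor polynomial of degree $r$ of $f$ at $0$.
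\item The transform $\xi\mapsto T(e^{\ip{\cdot}{\xi}})$ is entire, of exponential type, and polynomially bounded for imaginary $\xi$. It vanishes for all real $\xi$ only if $T=0$.
\item (Paley--Wiener--Schwartz) For $V=\R$, we have $\supp T\subset[\beta_0,\beta]$ if and only if $\abs{T(e^{\zeta\,\cdot})}\le C(1+\abs{\zeta})^N e^{\max(\beta_0\re\zeta,\,\beta\re\zeta)}$ on $\C$ for some $C$ and $N$.
\end{enumerate}

\begin{lemma} \label{lem:centers}
If a $C^r$-universal kernel $k$ is real analytic on $V\times V$, then the sections with centers in any fixed nonempty open set span a dense subspace of $C^r_G$.
\end{lemma}

\begin{proof}
Let $T$ annihilate these sections. Since $T$ has compact support, $y\mapsto T(k(\cdot,y))$ is real analytic, so it vanishes identically. Thus $T$ annihilates $C^r_G$, and the Hahn--Banach theorem gives the claim.
\end{proof}

The next lemma is classical. It is a version of the theorem on bounded moments \cite{Mik83} for distributions.

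\begin{lemma} \label{lem:moments}
Let $\Lambda$ be a compactly supported distribution on $\R$. If $\Lambda(e^{t\,\cdot})=O(e^{\beta t})$ for real $t\to\infty$, then $\supp\Lambda\subset(-\infty,\beta]$.
\end{lemma}

\begin{proof}
For a large integer $N$, the function $(1+\zeta)^{-N}e^{-\beta\zeta}\Lambda(e^{\zeta\,\cdot})$ is of exponential type in $\re\zeta\ge0$ and bounded on the imaginary axis and on the positive real axis. By the Phragm\'en--Lindel\"of principle, it is bounded in each of the two quadrants. This is the estimate in (D4) for $\re\zeta\ge0$. For $\re\zeta\le0$, the estimate follows from (D1) if $\beta_0<\beta$ lies to the left of $\supp\Lambda$.
\end{proof}

\section{Cluster kernels and their properties}
\label{sec:cluster}

If groups of particles are far apart, the matrix $[e^{-(x_i-y_j)^2/2\sigma^2}]$ is nearly block diagonal, so that its determinant and its permanent nearly factorize. In contrast to linearity, this property survives the formation of products and quotients. We will show that it is enough to prove density. Its name is borrowed from the cluster decomposition of many-body physics.

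\subsection{Cluster kernels}

Let $\mathcal{I}$ be the set of pointwise stabilizers in $G$ of subsets of $V$. It contains $G$, and with $H$ it contains $H_u=\{h\in H\mid hu=u\}$ for all $u\in V$. For permutations of particles, each $H\in\mathcal{I}$ consists of the permutations that preserve every block of a partition of $\{1,\dots,d\}$. We write $V^H$ for the space of vectors fixed by $H$ and set
\[
    W_H=(V^H)^\perp, \qquad M_H(x,y)=\max_{h\in H}\,\ip{hx}{y}.
\]

\begin{definition}[Cluster family]
Kernels $(K_H)_{H\in\mathcal{I}}$ form a \emph{cluster family} of order $r$ and rate $c>0$ if the following holds for every $H\in\mathcal{I}$.
\begin{enumerate}[label=\textup{(C\arabic*)}, itemsep=0.3ex, topsep=1ex, leftmargin=3em]
\item All sections of $K_H$ belong to $C^r_H$.
\item $K_H(x+v,y+w)=e^{c\ip{v}{w}}K_H(x,y)$ for $x,y\in W_H$ and $v,w\in V^H$.
\item For every compact $B$, there are $C$ and $N$ such that
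\[
    \abs{\mathcal{D}_x^\alpha K_H(x,y)}\le C(1+\norm{y})^N e^{cM_H(x,y)} \quad\text{for } x\in B,\ y\in V,\ \abs{\alpha}\le r.
\]
\item For every $u\in V$, there are $\delta>0$ and a closed ball $B_u$ of positive radius around $u$ such that, for each fixed $z\in V$,
\[
    \big\lVert e^{-ct\ip{\cdot}{u}}K_H(\cdot,z+tu)-K_{H_u}(\cdot,z)\big\rVert_{r,B_u}=O(e^{-\delta t}) \quad\text{as } t\to\infty.
\]
\end{enumerate}
The associated \emph{cluster kernel} is $k(x,y)=e^{-c(\norm{x}^2+\norm{y}^2)/2}K_G(x,y)$.
\end{definition}

The implied constant in (C4) may depend on $z$, but $\delta$ and $B_u$ may not. Multiplication by $e^{-c\norm{x}^2/2}$ is an automorphism of $C^r_G$, so $k$ is $C^r$-universal if and only if $K_G$ is.

To verify (C4), we will always use the same observation. For $h\in H_u$, we have $\ip{x-hx}{u}=0$ for all $x$. For $h\notin H_u$, we have $\ip{u-hu}{u}=\frac12\norm{u-hu}^2>0$. Extending the inner product bilinearly, we therefore find $\delta_0>0$ and an open complex neighborhood $\mathcal{N}$ of $u$ such that
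\begin{equation} \label{eq:gap}
    \re\,\ip{x-hx}{u}\ge\delta_0 \quad\text{for all } x\in\mathcal{N} \text{ and } h\in H\setminus H_u.
\end{equation}
We then take for $B_u$ a real closed ball contained in $\mathcal{N}$.

\subsection{Density of the induced spaces}

\begin{theorem} \label{thm:main}
For a cluster family of order $r$, the following statements are equivalent.
\begin{enumerate}[label=(\roman*), itemsep=0ex, topsep=1ex]
\item For every $H\in\mathcal{I}$, the sections of $K_H$ span a dense subspace of $C^r_H$.
\item For every $H\in\mathcal{I}$, the Taylor polynomials of degree $r$ at $0$ of the functions $K_H(\cdot,y)|_{W_H}$, $y\in V$, span all $H$-equivariant polynomials on $W_H$ of degree at most $r$.
\end{enumerate}
The implication from (i) to (ii) holds for each $H$ separately. In particular, a cluster kernel is universal if $K_H(0,0)\ne0$ for all $H\in\mathcal{I}$ on which $\chi$ is trivial.
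\end{theorem}

The idea is to cut off a small cap around a farthest point of the support of an annihilating distribution, as in support theorems for the Radon transform \cite{Str82}. By (C4), the part in the cap annihilates the kernel of a smaller group, which permits an induction.

\begin{proof}
Fix $H$, write $W=W_H$, and let $\Pi$ be the orthogonal projection onto $W$. It commutes with $H$. The map that sends $f\in C^r_H$ to the Taylor polynomial of $f|_W$ is continuous, and it is onto the finite-dimensional space in (ii) because it sends $p\circ\Pi$ to $p$. It thus maps every dense subspace onto that space. Hence (i) implies (ii). For $r=0$, the space in (ii) consists of the constants if $\chi$ is trivial on $H$ and is zero otherwise, so the last assertion follows from the equivalence.

Now assume (ii). We call a continuous functional $T$ on $C^r(V)$ $H$-equivariant if $T(f\circ h)=\chi(h)T(f)$ for all $f$ and all $h\in H$. By the Hahn--Banach theorem and composition with $\mathcal{P}_H$, it suffices to prove:
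\begin{center}
\emph{An $H$-equivariant functional that annihilates all sections of $K_H$ is zero.}
\end{center}
Suppose this fails. Choose $H\in\mathcal{I}$ of minimal order for which there is a counterexample $T\ne0$.

\emph{Step 1: Removing the fixed directions.} By (D3), there are $w\in V^H$ and $\xi\in W$ with $T(e^{\ip{\cdot}{cw+\xi}})\ne0$. Define
\[
    S(f)=T\big(e^{c\ip{\cdot}{w}}\,(f\circ\Pi)\big).
\]
This functional is continuous on $C^r(V)$, $H$-equivariant, and nonzero on $e^{\ip{\cdot}{\xi}}$. It satisfies $S(f)=S(f\circ\Pi)$, so $\supp S\subset W$. By (C2),
\[
    e^{c\ip{x}{w}}K_H(\Pi x,y)=e^{c\ip{x}{w}}K_H(\Pi x,\Pi y)=K_H(x,\Pi y+w).
\]
Thus $S$ also annihilates all sections of $K_H$.

\emph{Step 2: The support is not the origin.} Suppose $\supp S=\{0\}$ and let $f\in C^r(V)$. By (ii), there is a linear combination $f_0$ of sections such that the Taylor polynomial of degree $r$ of $(\mathcal{P}_Hf-f_0)\circ\Pi$ at $0$ vanishes. Then (D2) gives
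\[
    S(f)=S(\mathcal{P}_Hf-f_0)=S\big((\mathcal{P}_Hf-f_0)\circ\Pi\big)=0,
\]
contradicting $S\ne0$. We can therefore pick $u\in\supp S$ of maximal norm $R>0$. Since $u\in W\setminus\{0\}$, the group $L=H_u$ is a proper subgroup of $H$. Let $B_u$ and $\delta$ be as in (C4).

\emph{Step 3: Localization at $u$.} Choose $\eta>0$ so small that the closed balls of radius $2\sqrt{\eta}$ around the distinct points of the orbit $Hu$ are disjoint and the one around $u$ lies in the interior of $B_u$. Let $\psi\in C^\infty(\R)$ vanish on $(-\infty,R^2-2\eta]$ and equal $1$ on $[R^2-\eta,\infty)$. Put
\[
    S_v(f)=S\big(\psi(\ip{\cdot}{v})f\big) \quad\text{for } v\in Hu, \qquad S'=S-\sum_{v\in Hu}S_v.
\]
If $x\in\supp S$ and $\ip{x}{v}\ge R^2-2\eta$, then $\norm{x-v}^2\le4\eta$. This has two consequences. First, $\supp S_u$ lies in the interior of $B_u$. Second, if $x\in\supp S$ and $\ip{x}{v}>R^2-\eta$, then $\ip{x}{v'}<R^2-2\eta$ for all other $v'\in Hu$, so the cutoff functions sum to $1$ near $x$. Hence
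\[
    M_H(x,u)=\max_{v\in Hu}\,\ip{x}{v}\le R^2-\eta \quad\text{on } \supp S'.
\]
Fix $z\in V$ and note that $M_H(x,z+tu)\le tM_H(x,u)+\norm{x}\norm{z}$ for $t\ge0$. We apply (D1) and (C3) on a compact neighborhood of $\supp S'$ on which $M_H(x,u)\le R^2-\frac34\eta$ and obtain
\[
    S'\big(K_H(\cdot,z+tu)\big)=O\big(e^{c(R^2-\eta/2)t}\big).
\]
For $f\in C^r_H$, equivariance gives $S_{hu}(f)=\chi(h)\,S\big(\psi(\ip{\cdot}{u})\,(f\circ h)\big)=S_u(f)$. Since $S$ annihilates the sections, it follows that
\begin{equation} \label{eq:cap}
    S_u\big(K_H(\cdot,z+tu)\big)=-\frac{1}{\abs{Hu}}\,S'\big(K_H(\cdot,z+tu)\big)=O\big(e^{c(R^2-\eta/2)t}\big).
\end{equation}

\emph{Step 4: Passing to the smaller group.} The set $B=\{x\in B_u\mid\ip{x}{u}\le R^2+\delta/(4c)\}$ is a compact neighborhood of $\supp S_u$. By (C4) and the Leibniz rule,
\[
    \big\lVert K_H(\cdot,z+tu)-e^{ct\ip{\cdot}{u}}K_L(\cdot,z)\big\rVert_{r,B}=O\big(t^re^{(cR^2-3\delta/4)t}\big).
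\]
Let $\gamma=\min\{\eta/2,\delta/(2c)\}$, which does not depend on $z$. Together with (D1) and \eqref{eq:cap}, the last estimate shows that the compactly supported distribution
\[
    \Lambda_z(\varphi)=S_u\big(\varphi(\ip{\cdot}{u})\,K_L(\cdot,z)\big), \qquad \varphi\in C^\infty(\R),
\]
satisfies $\Lambda_z(e^{ct\,\cdot})=O(e^{(R^2-\gamma)ct})$. By Lemma~\ref{lem:moments}, it is supported in $(-\infty,R^2-\gamma]$.

Now fix $\varphi\in C_c^\infty((R^2-\gamma,\infty))$ with $\varphi=1$ near $R^2$ and set $\widetilde{S}(f)=S_u(\varphi(\ip{\cdot}{u})f)$. Then $\widetilde{S}(K_L(\cdot,z))=\Lambda_z(\varphi)=0$ for every $z$. Moreover, $\widetilde{S}$ is $L$-equivariant because $\ip{\cdot}{u}$ is $L$-invariant. The minimality of $H$ implies $\widetilde{S}=0$. But $\widetilde{S}$ coincides with $S$ near $u\in\supp S$, a contradiction.
\end{proof}

\subsection{Pooled Gaussian kernels}

A first consequence is that the average in the definition of $\ks^\sigma$ and $\ka^\sigma$ can be replaced by a very general nonlinear function. We write $\mathbf{1}_H\in\R^G$ for the indicator vector of $H$.

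\begin{proposition} \label{pro:pooling}
Let $\Phi\colon[0,\infty)^G\to\R$ be positively homogeneous of degree one and H\"older continuous on $[0,1]^G$, and assume that $\Phi((s_{gh})_{g\in G})=\chi(h)\,\Phi(s)$ for all $h\in G$. Then
\[
    k_\Phi(x,y)=\Phi\Big(\big(e^{-\norm{gx-y}^2/2\sigma^2}\big)_{g\in G}\Big)
\]
is a cluster kernel of order $0$ with $K_H(0,0)=\Phi(\mathbf{1}_H)$. It is therefore universal if $\Phi(\mathbf{1}_H)\ne0$ for all $H\in\mathcal{I}$ on which $\chi$ is trivial.
\end{proposition}

\begin{proof}
Let $c=\sigma^{-2}$ and $K_H(x,y)=\Phi\big((\mathbf{1}_H(g)\,e^{c\ip{gx}{y}})_{g}\big)$. Property (C1) follows from the transformation rule for $\Phi$. Homogeneity yields (C2) and shows that $k_\Phi$ is the associated kernel. It also gives $\abs{\Phi(s)}\le C\max_gs_g$ and hence (C3). Finally,
\[
    e^{-ct\ip{x}{u}}K_H(x,z+tu)=\Phi\Big(\big(\mathbf{1}_H(g)\,e^{c\ip{gx}{z}-ct\ip{x-gx}{u}}\big)_g\Big).
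\]
The entries with $g\in H_u$ do not depend on $t$. By \eqref{eq:gap}, the others are $O(e^{-c\delta_0t})$ uniformly on $B_u$. As $\Phi$ is H\"older continuous on bounded sets, with a fixed exponent, (C4) follows.
\end{proof}

\begin{example}
The linear function $\Phi(s)=\abs{G}^{-1}\sum_g\chi(g)s_g$ recovers the density theorem of \cite{KGNN21} for $\ks^\sigma$ and $\ka^\sigma$. A nonlinear choice for $\chi=\sgn$ is the $\ell^p$-norm of the entries with even $g$ minus the $\ell^p$-norm of those with odd $g$. The proposition also applies to $S_d$ acting on adjacency matrices of weighted graphs. \exampleSymbol
\end{example}

\section{Quotient kernels and their properties}
\label{sec:quotient}

In this section, $V=\R^d$, $G=S_d$, and $\chi=1$. Given $0<\sigma_1<\sigma_2$, the quotient kernel of \cite{KGNN21} is
\[
    \kq(x,y)=\frac{\ka^{\sigma_1}(x,y)}{\ka^{\sigma_2}(x,y)}.
\]
Proposition~\ref{pro:pooling} does not apply since the denominator vanishes whenever two particles collide.

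\subsection{Quotient kernels}

Let $D(x,y)=\det[e^{x_iy_j}]$ and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. We denote by $s_\lambda$ the Schur polynomials in $d$ variables, where $\lambda$ runs through the partitions with at most $d$ parts. They have integer coefficients, and those with $\abs{\lambda}=n$ form a basis of the homogeneous symmetric polynomials of degree $n$.

\begin{theorem}[\cite{HC57,IZ80}] \label{thm:HCIZ}
With the normalized Haar measure on the unitary group, the entire function
\[
    J(x,y)=\int_{U(d)}\exp\Big(\sum_{i,j}\abs{U_{ij}}^2x_iy_j\Big)\,\mathrm{d}U
\]
satisfies
\[
    J(x,y)=\Big(\prod_{i=1}^{d-1}i!\Big)\frac{D(x,y)}{\Delta(x)\Delta(y)}=\sum_\lambda c_\lambda\,s_\lambda(x)\,s_\lambda(y), \qquad c_\lambda=\prod_{i=1}^d\frac{(d-i)!}{(\lambda_i+d-i)!}.
\]
\end{theorem}

Set $a=\sigma_1^{-2}$, $b=\sigma_2^{-2}$, $c=a-b>0$, and $\nu=\binom d2$. Then
\begin{equation} \label{eq:Q}
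    \kq(x,y)=e^{-c(\norm{x}^2+\norm{y}^2)/2}\,Q(x,y), \qquad Q(x,y)=\frac{D(ax,y)}{D(bx,y)}=\Big(\frac ab\Big)^{\nu}\,\frac{J(ax,y)}{J(bx,y)}.
\end{equation}
Since $J>0$ for real arguments, $\kq$ extends to a positive real analytic function on $\R^d\times\R^d$. If $H\in\mathcal{I}$ belongs to a partition with blocks $I$, we define $Q_H(x,y)=\prod_IQ(x_I,y_I)$, where each factor is the function \eqref{eq:Q} in dimension $\abs{I}$.

\begin{lemma} \label{lem:cluster}
The kernels $Q_H$ form a cluster family of rate $c$ and of every order $r$.
\end{lemma}

The proof is given in Appendix~\ref{app:cluster}.

\subsection{Universality of quotient kernels}

\begin{theorem} \label{thm:quotient}
Let $d\ge2$ and $\rho=\sigma_2/\sigma_1>1$.
\begin{enumerate}[label=(\roman*), itemsep=0ex, topsep=1ex]
\item The kernel $\kq$ is $C^r$-universal for $r=0,1,2,3$.
\item It is not $C^4$-universal if $\rho^4=\frac{d^2+3}{d^2-1}$. It is $C^4$-universal if $\rho^4\ne\frac{j^2+3}{j^2-1}$ for $j=2,\dots,d$.
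\item For each $r$, it is $C^r$-universal for all but finitely many $\rho$, and the exceptions are algebraic numbers.
\end{enumerate}
Whenever density holds, the centers can be restricted to any nonempty open set. In particular, if $\X\subset\R^d$ is compact, permutation-invariant, and has an interior point, then $\mspan\{\kq(\cdot,y)\mid y\in\X\}$ is dense in the continuous symmetric functions on $\X$.
\end{theorem}

\begin{proof}
The statement about the centers follows from Lemma~\ref{lem:centers}. By Lemma~\ref{lem:cluster}, it remains to examine condition (ii) of Theorem~\ref{thm:main}.

The space $W_H$ consists of the vectors whose entries sum to zero in each block. An invariant polynomial of degree at most $r$ on $W_H$ is a sum of products of symmetric polynomials on the blocks, each product having degree at most $r$. Products of sections on the blocks are sections of $Q_H$. The condition therefore holds for all $H$ as soon as it holds for the full symmetric group in each of the dimensions $1,\dots,d$. In dimension one it is trivial. We treat a general dimension, again called $d\ge2$, and let $W=\{x\mid\sum_ix_i=0\}$.

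Expand $J=\sum_nJ^{(n)}$ and, near the origin, $Q=(a/b)^\nu\sum_nQ^{(n)}$, where the $n$th terms are homogeneous of degree $n$ in each argument. The Taylor polynomial of degree $r$ of $Q(\cdot,ty)$ is $(a/b)^\nu\sum_{n\le r}t^nQ^{(n)}(\cdot,y)$, and varying $t$ separates the summands. By (C2), we may assume $y\in W$. Let $\mathbb{P}_n$ be the space of homogeneous symmetric polynomials of degree $n$ on $W$. The restrictions of $J^{(n)}$ and $Q^{(n)}$ to $W\times W$ lie in $\mathbb{P}_n\otimes\mathbb{P}_n$. After choosing a basis, we regard them as square matrices. The condition then says that $Q^{(0)},\dots,Q^{(r)}$ are invertible, where nothing is required if $\mathbb{P}_n=\{0\}$.

The matrix $J^{(n)}=\sum_{\abs{\lambda}=n}c_\lambda\,s_\lambda\otimes s_\lambda$ is positive definite and invertible, because $c_\lambda>0$ and the restrictions of the $s_\lambda$ span $\mathbb{P}_n$. We have $J^{(0)}=1$ and $\mathbb{P}_1=\{0\}$. Dividing the two series gives $Q^{(0)}=1$ and, as functions on $W\times W$,
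\begin{gather*}
    Q^{(2)}=(a^2-b^2)J^{(2)}, \qquad Q^{(3)}=(a^3-b^3)J^{(3)}, \\
    Q^{(4)}(x,y)=(a^2-b^2)\big[(a^2+b^2)J^{(4)}(x,y)-b^2J^{(2)}(x,y)^2\big].
\end{gather*}
This proves (i).

For (ii), note that $\mathbb{P}_2$ is spanned by $\norm{x}^2$. Hence $J^{(2)}(x,y)$ is a multiple of $\norm{x}^2\norm{y}^2$, and the function $J^{(2)}(x,y)^2$ corresponds to a matrix $A$ of rank one. The determinant of $J^{(4)}-\tau A$ is affine in $\tau$ and nonzero at $\tau=0$. Taking $\tau=b^2/(a^2+b^2)$, we see that $Q^{(4)}$ is singular for at most one value of $a/b$.

To find this value, let $X$ be a standard Gaussian vector in the space of traceless Hermitian $d\times d$ matrices with the inner product $\tr(XY)$. This space has real dimension $\ell=d^2-1$. The vector $\xi\in W$ of eigenvalues of $X$ thus satisfies $\mathbb{E}\norm{\xi}^2=\ell$ and $\mathbb{E}\norm{\xi}^4=\ell(\ell+2)$. For $y\in W$, invariance of the Haar measure gives
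\[
    J^{(n)}(\xi,y)=\frac{1}{n!}\int_{U(d)}\big(\tr(XU\operatorname{diag}(y)U^*)\big)^n\,\mathrm{d}U.
\]
For fixed $U$, the trace is a centered Gaussian variable with variance $\norm{y}^2$. Consequently, $\mathbb{E}J^{(2)}(\xi,y)=\norm{y}^2/2$ and $\mathbb{E}J^{(4)}(\xi,y)=\norm{y}^4/8$. The first identity shows that $J^{(2)}(x,y)=\norm{x}^2\norm{y}^2/(2\ell)$, and we obtain
\[
    \mathbb{E}\,Q^{(4)}(\xi,y)=(a^2-b^2)\Big[\frac{a^2+b^2}{8}-\frac{b^2(\ell+2)}{4\ell}\Big]\norm{y}^4
    =\frac{a^2-b^2}{8}\Big[a^2-\frac{d^2+3}{d^2-1}\,b^2\Big]\norm{y}^4.
\]
The functional $p\mapsto\mathbb{E}\,p(\xi)$ does not vanish on $\norm{x}^4\in\mathbb{P}_4$. Thus $Q^{(4)}$ is singular exactly for $\rho^4=a^2/b^2=\frac{d^2+3}{d^2-1}$. Both parts of (ii) follow from Theorem~\ref{thm:main}.

For (iii), choose a basis of $\mathbb{P}_n$ consisting of polynomials with rational coefficients. Since the $c_\lambda$ are rational, the entries of $a^{-n}Q^{(n)}$ are polynomials in $b/a$ with rational coefficients. At $b/a=0$, this matrix equals $J^{(n)}$. Its determinant is therefore a nonzero rational polynomial in $b/a=\rho^{-2}$. For given $r$ and $d$, only finitely many such determinants occur.
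\end{proof}

\begin{example}
For $d=2$, $x=(\xi,-\xi)/\sqrt2$, and $y=(\xi',-\xi')/\sqrt2$, we have, with $t=\xi\xi'$,
\[
    Q(x,y)=\frac{\sinh at}{\sinh bt}=\frac ab\Big[1+\frac{a^2-b^2}{6}\,t^2+\frac{(a^2-b^2)(3a^2-7b^2)}{360}\,t^4+\dots\Big].
\]
If $\rho^4=\frac73$, the fourth derivative with respect to $\xi$ at the origin vanishes for every section of $Q$. Combinations of these sections nevertheless approximate $\xi^4$ together with its first three derivatives. \exampleSymbol
\end{example}

\begin{remark}
Part (i) covers the second derivatives needed in kernel methods for the Schr\"odinger equation. For a bounded potential and Hamiltonian $\mathcal{H}$, every symmetric $\psi\in C^2(\R^d)$ admits combinations $\psi_n$ of sections such that $\psi_n\to\psi$ and $\mathcal{H}\psi_n\to\mathcal{H}\psi$ uniformly on compact sets.
\end{remark}

\subsection{Positive definiteness of quotient kernels}

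We now show that Theorem~\ref{thm:quotient} is, apart from one family of exceptions, not a statement about a reproducing kernel Hilbert space, and that the assumption that $\X$ has an interior point cannot be dropped.

\begin{theorem} \label{thm:pd}
For $d\ge2$ and $\sigma_1<\sigma_2$, the following statements are equivalent.
\begin{enumerate}[label=(\roman*), itemsep=0ex, topsep=1ex]
\item The kernel $\kq$ is positive definite on $\R^d$.
\item It is positive definite on some nonempty open set.
\item We have $d=2$, and $\sigma_2^2/\sigma_1^2$ is an integer.
\item For every compact permutation-invariant set $\X$, the sections with centers in $\X$ span a dense subspace of the continuous symmetric functions on $\X$.
\end{enumerate}
\end{theorem}

\begin{proof}
None of the statements changes if $\kq$ is replaced by $Q$. Clearly, (i) implies (ii).

\emph{(ii) implies (iii).} We first use the known fact that positive definiteness of analytic kernels propagates, cf.~\cite{Neeb11}. Let $Z$ be the set of points $p$ for which all finite principal submatrices of $[\mathcal{D}_x^\alpha\mathcal{D}_y^\beta Q(p,p)]_{\alpha,\beta}$ are positive semidefinite. This set is closed. Taking limits of difference quotients shows that it contains every open set on which $Q$ is positive definite. Conversely, if $p\in Z$, the truncations of the Taylor series at $(p,p)$ to $\abs{\alpha},\abs{\beta}\le N$ are positive definite, and hence so is $Q$ near $p$. Thus $Z$ is open, closed, and nonempty, and we conclude that $0\in Z$.

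With $e_1=(1,0,\dots,0)$, it follows that $Q^{(n)}(e_1,e_1)\ge0$ for all $n$. So $t\mapsto Q(e_1,te_1)$ has nonnegative Taylor coefficients at $0$. By Pringsheim's theorem, such a series with a finite radius of convergence has a singularity on the positive real axis. Our function is analytic on all of $\R$ and must therefore be entire.

Since $s_\lambda(e_1)$ equals $1$ if $\lambda$ has at most one part and $0$ otherwise, Theorem~\ref{thm:HCIZ} gives
\[
    F(t):=J(e_1,te_1)=(d-1)!\,\frac{e^t-P(t)}{t^{d-1}}, \qquad P(t)=\sum_{i=0}^{d-2}\frac{t^i}{i!}.
\]
We have shown that $F(at)/F(bt)$ is entire. The zero set of $F$ is thus mapped into itself by multiplication with $a/b>1$. For $d=2$, this set is $2\pi\mathrm{i}\,\mathbb{Z}\setminus\{0\}$, so $a/b=\sigma_2^2/\sigma_1^2$ is an integer.

Suppose $d\ge3$. The function $F$ has a zero $t_0\ne0$. Otherwise, Hadamard's factorization theorem would give $F(t)=e^{\gamma t}$, contradicting $F(t)\sim(d-1)!\,t^{1-d}e^t$ as $t\to+\infty$. All points $t_n=(a/b)^nt_0$ are then zeros, so that
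\[
    (a/b)^n\re t_0=\log\abs{P(t_n)}=(d-2)\,n\log(a/b)+O(1).
\]
The right-hand side grows linearly in $n$, while the left-hand side is either zero or exponentially large in modulus. This is impossible.

\emph{(iii) implies (iv).} Let $a/b=\ell\ge2$. We use the coordinates $v=(x_1+x_2)/\sqrt2$ and $\xi=(x_1-x_2)/\sqrt2$ for $x$, and $v',\xi'$ for $y$. Then
\[
    Q(x,y)=e^{cvv'}\,\frac{\sinh(\ell b\,\xi\xi')}{\sinh(b\,\xi\xi')}=e^{cvv'}\sum_{i=0}^{\ell-1}\cosh\big((\ell-1-2i)\,b\,\xi\xi'\big)=\sum_{m,n\ge0}\gamma_{mn}(vv')^m(\xi\xi')^{2n}
\]
with $\gamma_{mn}>0$. If a signed measure $\mu$ on $\X$ annihilates all sections with centers in $\X$, then
\[
    0=\iint Q\,\mathrm{d}\mu\,\mathrm{d}\mu=\sum_{m,n}\gamma_{mn}\Big(\int v^m\xi^{2n}\,\mathrm{d}\mu\Big)^2.
\]
Hence $\mu$ annihilates all symmetric polynomials and, by the Weierstrass theorem, all continuous symmetric functions.

\emph{(iv) implies (i).} Suppose the Gram matrix of $\kq$ at $x^{(1)},\dots,x^{(m)}$ has a negative eigenvalue. By symmetry and continuity, we may assume that the points are distinct and have strictly increasing entries. For two such points, the rearrangement inequality shows that the identity permutation dominates in $\ka^\sigma(tx,ty)$ as $t\to\infty$. Therefore
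\[
    \kq(tx,ty)=e^{-ct^2\norm{x-y}^2/2}\,(1+o(1)).
\]
The Gram matrix at $tx^{(1)},\dots,tx^{(m)}$ thus tends to the identity, and its smallest eigenvalue vanishes for some $t>1$. Let $\X$ be the union of the orbits of these $m$ points. The symmetric functions on $\X$ form a space of dimension $m$, while the sections with centers in $\X$ span a space of smaller dimension. This contradicts (iv).
\end{proof}

\begin{remark}
As $\sigma_2\to\infty$, the rescaled kernel $(b/a)^\nu\kq$ converges to $e^{-a(\norm{x}^2+\norm{y}^2)/2}J(ax,y)$, which is positive definite by the classical expansion in Theorem~\ref{thm:HCIZ}. For $d\ge3$, positive definiteness is attained only in this limit.
\end{remark}

\section{Applications}
\label{sec:applications}

We apply the criterion to two further classes of kernels and then estimate how many sections of a quotient kernel are needed.

\subsection{Product kernels}

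Let again $V=\R^d$ with $d\ge2$. It was observed in \cite{KGNN21} that products of antisymmetric kernels vanish at collisions. This turns out to be the only obstruction to universality.

\begin{proposition}
Let $k$ be a nonempty finite product of quotient kernels, symmetric Gaussian kernels, and $n$ antisymmetric Gaussian kernels, where each factor has its own bandwidths. Then $k$ is universal for $\chi=\sgn^n$ if and only if $n=0$ or $n$ is odd.
\end{proposition}

\begin{proof}
Properties (C1)--(C4) of order $0$ are preserved under products, where the rates are added and the characters multiplied. By Proposition~\ref{pro:pooling} and Lemma~\ref{lem:cluster}, $k$ is thus a cluster kernel. If $n=0$, then $K_H(0,0)>0$ for all $H$. If $n$ is odd, only the trivial group has to be checked, since every other $H\in\mathcal{I}$ contains a transposition. For the trivial group, all factors are positive at $(0,0)$. In both cases, Theorem~\ref{thm:main} applies. If $n\ge2$ is even, all sections vanish at the origin and cannot approximate the constant function $1$.
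\end{proof}

\subsection{Approximate permanents}

Now let $G=S_d$ permute $d$ particles $x_1,\dots,x_d$ in a Euclidean space of any dimension, and let $\chi=1$. We denote by $\Omega_H$ the convex hull of the $d\times d$ permutation matrices in $H$, so that $\Omega_G$ is the set of doubly stochastic matrices. For $\theta\colon[0,1]\to\R$, define
\[
    k_\theta(x,y)=\exp\,\max_{P\in\Omega_G}\,\sum_{i,j}\Big[\theta(P_{ij})-P_{ij}\,\frac{\norm{x_j-y_i}^2}{2\sigma^2}\Big].
\]
The choice $\theta(p)=-p\log p$ gives the Sinkhorn approximation of the permanent of the Gaussian matrix, and $\theta(p)=-p\log p+(1-p)\log(1-p)$ gives the Bethe approximation \cite{HJ09,Von13}. In both cases, the maximization is a concave problem in $d^2$ variables, see \cite{Von13} for the latter.

\begin{proposition}
Assume that $\abs{\theta(p)-\theta(q)}\le C\varepsilon\log(e/\varepsilon)$ whenever $\abs{p-q}\le\varepsilon\le1$. Then $k_\theta$ is universal. In particular, the Sinkhorn and Bethe kernels are universal for every bandwidth. For the Sinkhorn kernel, the centers can be restricted to any nonempty open set.
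\end{proposition}

\begin{proof}
Let $c=\sigma^{-2}$, $\ip{Px}{y}=\sum_{i,j}P_{ij}\ip{x_j}{y_i}$, and
\[
    K_H(x,y)=\exp\,\max_{P\in\Omega_H}F_{x,y}(P), \qquad F_{x,y}(P)=c\ip{Px}{y}+\sum_{i,j}\theta(P_{ij}).
\]
The associated kernel is $k_\theta$ because $P$ is doubly stochastic. Multiplication by $h\in H$ preserves $\Omega_H$ and permutes the entries of $P$, which gives (C1). Each $P\in\Omega_H$ fixes $V^H$ pointwise and maps $W_H$ into itself, which gives (C2). Property (C3) holds since $\theta$ is bounded.

For (C4), let $L=H_u$, where we may assume $L\ne H$, and let $x\in B_u$. We have
\[
    \log K_H(x,z+tu)-ct\ip{x}{u}=\max_{P\in\Omega_H}\big[F_{x,z}(P)-ct\ip{x-Px}{u}\big].
\]
The last term vanishes on $\Omega_L$, so the maximum is at least $\log K_L(x,z)$. Any $P\in\Omega_H$ can be written as $(1-\varepsilon)P_0+\varepsilon P_1$ with $\varepsilon\in[0,1]$, $P_0\in\Omega_L$, and $P_1$ in the convex hull of $H\setminus L$. Then $\ip{x-Px}{u}\ge\delta_0\varepsilon$ by \eqref{eq:gap}, and
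\[
    F_{x,z}(P)\le F_{x,z}(P_0)+C_z\varepsilon-C_1\varepsilon\log\varepsilon,
\]
where $C_1>0$ does not depend on $z$. The maximum thus exceeds $\log K_L(x,z)$ by at most
\[
    \sup_{\varepsilon>0}\big[(C_z-c\delta_0t)\varepsilon-C_1\varepsilon\log\varepsilon\big]=C_1\exp\Big(\frac{C_z-c\delta_0t}{C_1}-1\Big).
\]
This is (C4) with $\delta=c\delta_0/C_1$. As $K_H>0$, Theorem~\ref{thm:main} yields universality.

The two special choices of $\theta$ satisfy the assumption because the derivative of $p\log p$ is bounded in modulus by $\log(e/p)$. In the Sinkhorn case, the maximizer is unique and has positive entries, since $-p\log p$ is strictly concave with infinite slope at $0$. The Hessian there is negative definite. By the analytic implicit function theorem, $k_\theta$ is real analytic, and Lemma~\ref{lem:centers} applies.
\end{proof}

\subsection{Number of centers}

For a transcendental ratio of bandwidths, the invertibility of the matrices $Q^{(n)}$ also gives a rate. The argument is the familiar one of letting the centers coalesce, cf.~\cite{Mha96}.

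\begin{proposition}
Let $\sigma_2/\sigma_1>1$ be transcendental, $\X=[-1,1]^d$, and let $f\in C^r(\R^d)$ be symmetric, where $r\ge1$. Then $f$ can be approximated uniformly on $\X$ by linear combinations of $m$ sections of $\kq$ with centers in $\X$, with error $O(m^{-r/d})$.
\end{proposition}

\begin{proof}
The determinant argument in the proof of Theorem~\ref{thm:quotient}\,(iii) applies equally on $\R^d$, with the Schur polynomials as a basis. Hence, for each degree $p$,
\[
    Q(x,\varepsilon y)=\sum_{\abs{\lambda}\le p}\varepsilon^{\abs{\lambda}}\psi_\lambda(x)\,s_\lambda(y)+O(\varepsilon^{p+1})
\]
uniformly for $x\in\X$ and bounded $y$, where the $\psi_\lambda$ form a basis of the symmetric polynomials of degree at most $p$. Let $m_p\le(p+1)^d$ be the dimension of this space. Choose $m_p$ points $y^{(i)}$ and weights $w_{\lambda i}$ with $\sum_iw_{\lambda i}\,s_\mu(y^{(i)})=\delta_{\lambda\mu}$ for $\abs{\lambda},\abs{\mu}\le p$. Then
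\[
    \varepsilon^{-\abs{\lambda}}\sum_iw_{\lambda i}\,Q(\cdot,\varepsilon y^{(i)})=\psi_\lambda+O(\varepsilon).
\]
Every symmetric polynomial of degree at most $p$ is therefore a uniform limit of combinations of $m_p$ sections of $Q$ with centers in $\X$. By Jackson's theorem, the $C^r$-function $e^{c\norm{x}^2/2}f(x)$ is within $O(p^{-r})$ of a polynomial of degree at most $p$ on $\X$, and symmetrizing this polynomial does not increase the error. We take $p=\lfloor m^{1/d}\rfloor-1$ and multiply by $e^{-c\norm{x}^2/2}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The density of the spaces generated by symmetric and antisymmetric Gaussian kernels does not depend on averaging or on positive definiteness. It follows from the decoupling of distant groups of particles, together with a rank condition at the points where particles collide. For quotients of Gaussian Slater determinants, this gives universality for all particle numbers and bandwidths, and three is the largest order of derivatives that can always be approximated.

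Several questions remain. Our theorem concerns kernels of Gaussian type, whereas linear averaging works for any universal base kernel. For kernels that are not analytic, such as the Bethe kernel, we have not shown that the centers can be confined to the state space. We also do not know whether the rate $m^{-r/d}$ holds for every ratio of bandwidths, and we have made no attempt to bound the expansion coefficients. Finally, Theorem~\ref{thm:pd} shows that quotient kernels should be used with algorithms that tolerate indefinite Gram matrices, for example least squares with a penalty on the coefficients.

\appendix

\section{Cluster property of quotient kernels}
\label{app:cluster}

We prove Lemma~\ref{lem:cluster}. Let $D_H$, $\Delta_H$, and $J_H$ be the products of the functions $D$, $\Delta$, and $J$ over the blocks of $H$, and let $\nu_H$ be the degree of $\Delta_H$. By Theorem~\ref{thm:HCIZ}, there is a constant $\kappa_H>0$ such that
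\begin{equation} \label{eq:DH}
    D_H(x,y)=\sum_{h\in H}\sgn(h)\,e^{\ip{hx}{y}}=\kappa_H\,\Delta_H(x)\,\Delta_H(y)\,J_H(x,y),
\end{equation}
and we have
\[
    Q_H(x,y)=\frac{D_H(ax,y)}{D_H(bx,y)}=\Big(\frac ab\Big)^{\nu_H}\frac{J_H(ax,y)}{J_H(bx,y)}.
\]
The second expression is smooth and $H$-invariant in $x$, which gives (C1).

The function $J_H(x,y)$ is the average of $e^{\ip{x}{P(U)y}}$ over the block diagonal unitary matrices $U$, where $P(U)=[\abs{U_{ij}}^2]$. By Birkhoff's theorem, $P(U)$ is a convex combination of permutation matrices in $H$. It fixes $V^H$ pointwise and maps $W_H$ into itself. Hence $J_H(x+v,y+w)=e^{\ip{v}{w}}J_H(x,y)$ for $x,y\in W_H$ and $v,w\in V^H$, and (C2) follows.

\subsection{Growth}

Let $x$ and $y$ be real. Since $\ip{x}{P(U)y}\le M_H(x,y)$ and $\norm{P(U)y}\le\norm{y}$,
\[
    J_H(x,y)\le e^{M_H(x,y)}, \qquad \abs{\mathcal{D}_x^\alpha J_H(x,y)}\le\norm{y}^{\abs{\alpha}}J_H(x,y).
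\]
For a lower bound, let $U_0\in H$ be a permutation matrix with $\ip{x}{U_0y}=M_H(x,y)$. If $\norm{U-U_0}_F\le\varepsilon\le1$, then $\norm{P(U)-U_0}_F\le2\varepsilon$ and thus $\ip{x}{P(U)y}\ge M_H(x,y)-2\varepsilon\norm{x}\norm{y}$. The block diagonal unitary matrices form a compact Lie group of dimension at most $d^2$, so the set of these $U$ has measure at least $C^{-1}\varepsilon^{d^2}$. The choice $\varepsilon=(1+\norm{x}\norm{y})^{-1}$ gives
\[
    J_H(x,y)\ge C^{-1}e^{-2}\,(1+\norm{x}\norm{y})^{-d^2}\,e^{M_H(x,y)}.
\]
By the quotient rule, we conclude that
\[
    \abs{\mathcal{D}_x^\alpha Q_H(x,y)}\le C_\alpha\norm{y}^{\abs{\alpha}}\,Q_H(x,y)\le C_\alpha'\norm{y}^{\abs{\alpha}}\,(1+b\norm{x}\norm{y})^{d^2}\,e^{(a-b)M_H(x,y)}.
\]
This proves (C3).

\subsection{Decoupling}

The error in the determinants has to be divided by Vandermonde factors, which may vanish. We use the following elementary fact. Let $p\ne0$ be a polynomial and let $F_t$ be holomorphic functions on an open subset of $\C^N$. If $pF_t=O(e^{-\delta t})$ locally uniformly, then also $F_t=O(e^{-\delta t})$ locally uniformly. Indeed, every point is the center of a small disk in a complex line such that $p$ has no zero on the boundary circle. Then $\abs{p}$ is bounded from below on all sufficiently small translates of this circle, and the maximum principle on the translated disks gives the claim.

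Fix $u$, put $L=H_u$, and let $\mathcal{N}$ and $\delta_0$ be as in \eqref{eq:gap}. For $s\in\{a,b\}$, define
\[
    E^s_t(x,z)=\frac{e^{-st\ip{x}{u}}D_H(sx,z+tu)}{\Delta_L(x)\Delta_L(z)}, \qquad
    E^s(x,z)=\frac{D_L(sx,z)}{\Delta_L(x)\Delta_L(z)}=\kappa_L\,s^{\nu_L}J_L(sx,z).
\]
The polynomial $\Delta_L$ divides $\Delta_H$, and $\Delta_L(z+tu)=\Delta_L(z)$ because $u$ is constant on the blocks of $L$. By \eqref{eq:DH}, both functions are therefore entire in $(x,z)$. Moreover,
\[
    \Delta_L(x)\Delta_L(z)\,\big(E^s_t-E^s\big)(x,z)=\sum_{h\in H\setminus L}\sgn(h)\,e^{s\ip{hx}{z}-st\ip{x-hx}{u}}=O(e^{-b\delta_0t})
\]
locally uniformly on $\mathcal{N}\times\C^d$. The fact above and Cauchy's estimates yield
\[
    \norm{E^s_t(\cdot,z)-E^s(\cdot,z)}_{r,B_u}=O(e^{-b\delta_0t})
\]
for every $r$ and every $z\in\R^d$. The function $E^b(\cdot,z)$ is positive on $B_u$, so $E^b_t(\cdot,z)$ is bounded away from zero there for large $t$. The identities
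\[
    e^{-ct\ip{x}{u}}Q_H(x,z+tu)\,E^b_t(x,z)=E^a_t(x,z), \qquad Q_L(x,z)\,E^b(x,z)=E^a(x,z)
\]
hold for a dense set of real $(x,z)$ and hence for all of them. Dividing by $E^b_t$ and $E^b$, respectively, proves (C4) with $\delta=b\delta_0$. \qed

\end{document}
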